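# INTERIOR-POINT METHODS FOR TOTAL VARIATION-BASED IMAGE RESTORATION IN SUBLINEAR STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb and Yin solve the isotropic Rudin–Osher–Fatemi problem on an $n\times n$ image in polynomial time while storing about $\frac{31}{4}n^2\log_2 n$ numbers. We show that nearly the square root of this storage suffices. Suppose that the data have $b\ge\log_2 n$ bits, that the input may be reread, and that the output is written once, pixel by pixel. For every fixed $\delta>0$, a deterministic algorithm computes the restored image to $b$ bits in time polynomial in $n$ and $b$, with $O(n^{1+\delta}b)$ bits of working storage. The degree of the polynomial is $O(1+\log(1/\delta))$ for $\delta\le1$. If the time is unrestricted, $O(n^{2/3}b\log^3(nb))$ bits suffice. For polynomially bounded $b$, this is asymptotically less than one row of the image.

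**Key words.** image denoising, total variation, interior-point methods, nested dissection, domain decomposition, space complexity.

**AMS subject classifications.** 68U10, 90C25, 90C51, 68Q25.

## 1. Introduction.

Total variation (TV) regularization removes noise from an image while keeping its edges. For an observed $n\times n$ image $f$, the model of Rudin, Osher and Fatemi [19] is

$$\min\ TV(u)\quad\text{s.t.}\quad \|u-f\|\le\sigma,\tag{1.1}$$

or, in penalized form,

$$\min\ J(u)=TV(u)+\lambda\|u-f\|^2.\tag{1.2}$$

Goldfarb and Yin [13] wrote these problems as second-order cone programs, which interior-point methods solve in polynomial time. With nested dissection [12], each of their factorizations takes about $943n^3/84$ multiplications and stores $\frac{31}{4}n^2\log_2n+O(n^2)$ numbers. To save memory they also denoise overlapping subimages separately, but prove no error bound for that procedure.

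Later high-accuracy methods for related programs, such as [9, 15], reduce the operation count but keep at least one number per variable. So do first-order methods [6] and elimination schemes that recompute parts of the Cholesky factor [10]. For network flows, van den Brand, Song and Weng [4] give an interior-point method that uses less space than a dense input graph. Here, however, the variables are as numerous as the data. If exponential time is allowed, two standard arguments give about $nb$ bits of storage for $b$ bits of accuracy. One is exhaustive search over separators. The other converts the parallel depth of an interior-point method into space [3].

We improve the storage bound in both regimes. Our data have $b\ge\log_2n$ bits, the input is read-only and the output is write-only. We compute the minimizer of (1.2) within $2^{-b}$ at every pixel with the following resources.

| Working storage (bits) | Time | Result |
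|---|---|---|
| $O(n^{1+\delta}b)$, for any fixed $\delta>0$ | polynomial in $n$ and $b$ | Theorem 4.2 |
| $O(nb(\log\log n)^2)$ | $(nb)^{O(\log\log n)}$ | Theorem 4.2 |
| $O(n^{2/3}b\log^3(nb))$ | exponential in the storage | Theorem 5.3 |

We know of no earlier method for (1.2) that runs in time polynomial in $n$ and $b$ and stores $o(n^2)$ numbers. The improvement concerns storage only. Our operation counts are far larger than those of [13], and we report no experiments.

The first two bounds come from dissecting the iterate itself. We store it on a few grid lines and recompute everything else when needed. The closest precedents are the uses of separators and recomputation for pebbling by Lipton and Tarjan [16] and for planar reachability by Imai et al. [14]. The additional difficulty here is that the convex problem on the grid lines is very ill-conditioned. With only a separation oracle, polynomially subquadratic memory forces a number of queries polynomial in the inverse accuracy [2]. We avoid this by taking Newton steps whose matrices are never stored. Modular arithmetic is a known way to solve linear systems in linear space; see Liu, Nguyen and Yang [17] for a faster solver than the elementary one used here.

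The third bound combines the entropic barrier of Bubeck and Eldan [5] with the tree evaluation algorithm of Cook and Mertz [7]. The idea of saving space by grouping a computation into large gates and applying [7] is due to Williams [20].

Section 2 fixes the model and collects the tools. Section 3 describes the central path on a subimage. Sections 4 and 5 prove the two theorems. Section 6 treats (1.1), $L^1$ fidelity and three-dimensional images. Two technical lemmas are proved in the Appendix.

## 2. Notation and Preliminaries.

For a pixel $q=(i,j)$ let

$$\partial^+u_q=(u_{i+1,j}-u_{i,j},\ u_{i,j+1}-u_{i,j}),\qquad TV(u)=\sum_q\|\partial^+u_q\|,$$

where differences across the image border are zero and $\|\cdot\|$ is the Euclidean norm. The operator $\partial^+$ has norm at most $\sqrt8$. We write $u^*$ and $J^*$ for the minimizer and the minimum of (1.2).

**Standing assumptions.** We take integers $n\ge2$ and $b\ge\log_2n$. The data $f_q\in[0,1]$ and $\lambda\in[2^{-b},2^b]$ are multiples of $2^{-b}$. Algorithms are deterministic Turing machines with a read-only input tape and a write-only output tape. *Storage* is the number of bits on the work tapes, so all rounding is accounted for.

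A $C^3$ function $g$ on an open convex set is *self-concordant* if its Hessian is positive definite, it tends to infinity at boundary points, and

$$|D^3g(x)[v,v,v]|\le2\|v\|_x^3,\qquad\text{where }\|v\|_x^2=v^\top\nabla^2g(x)v.$$

Let $\|\cdot\|_x^*$ be the dual norm and $\nu(x)=\|\nabla g(x)\|_x^*$ the Newton decrement. We call $x$ *centered* if $\nu(x)\le1/100$. We use the following standard facts [18, Chapter 5].

**(S1)** If $\eta=\|x'-x\|_x<1$, then
$$(1-\eta)\|v\|_x\le\|v\|_{x'}\le\frac{\|v\|_x}{1-\eta},\qquad \|\nabla g(x')-\nabla g(x)\|_x^*\le\frac{\eta}{1-\eta}.$$
Consequently
$$\nu(x')\le\frac{\nu(x)+\eta/(1-\eta)}{1-\eta}.\tag{2.1}$$

**(S2)** If $\nu=\nu(x)<1$, then $g$ has a minimizer $x^*$, and
$$\|x-x^*\|_x\le\frac{\nu}{1-\nu},\qquad g(x)-g(x^*)\le-\nu-\log(1-\nu).$$
The Newton iterate from $x$ has decrement at most $\nu^2/(1-\nu)^2$.

**(S3)** The third-derivative inequality is preserved by sums, affine substitutions and the addition of convex quadratics. Self-concordance is preserved by minimization over some of the variables, when the minimum is attained.

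The next two lemmas are proved in the Appendix.

**Lemma 2.1.** *There is an absolute constant $C_0$ with the following property. Let $g$ be self-concordant on $\mathbb R^m$, and let $\beta\ge1$ and $p\ge12$. Suppose that*
$$m\le2^\beta,\qquad 2^{-\beta}I\preceq\nabla^2g(x)\preceq2^\beta I,\qquad \nu(x)\le1/20.$$
*Let $\tilde H$ and $\tilde\gamma$ approximate $\nabla^2g(x)$ and $\nabla g(x)$ entrywise within $2^{-C_0\beta}$ and $2^{-p-C_0\beta}$, respectively. Then $\tilde H$ is nonsingular. Every $x'$ that is entrywise within $2^{-p-C_0\beta}$ of $x-\tilde H^{-1}\tilde\gamma$ satisfies*
$$\nu(x')\le\nu(x)/8+2^{-p}.$$
*In particular, $x'$ is centered.*

**Lemma 2.2.** *Let $B$ be a nonsingular $m\times m$ matrix and $v$ a vector, with integer entries of modulus below $2^P$, where $P\ge\log_2(2m)$. Suppose that a deterministic subroutine supplies any requested entry. Then any coordinate of $B^{-1}v$ can be computed within $2^{-P}$ using $(mP)^{O(1)}$ steps and calls, and $O(mP)$ bits in addition to the storage of the subroutine.*

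## 3. Barrier Formulation.

Minimizing $t-\log(t^2-\|w\|^2)$ over $t>\|w\|$ eliminates the cone variable of [13]. Up to a constant, the result is

$$\psi(w)=\rho-\log(1+\rho),\qquad \rho=\sqrt{1+\|w\|^2}.$$

By (S3), $\psi$ is self-concordant. Its Hessian has eigenvalue $1/(\rho(1+\rho))$ along $w$ and $1/(1+\rho)$ orthogonally to $w$. Thus

$$\nabla\psi(w)=\frac{w}{1+\rho},\qquad \nabla^2\psi(w)\preceq\tfrac12I,\qquad \|w\|_w^2=\frac{\rho-1}{\rho}\le1.\tag{3.1}$$

Let $\Omega$ be a rectangle of pixels. Its *ring* consists of the pixels outside $\Omega$ that lie in a $2\times2$ square meeting $\Omega$. Fix values on the ring. For $u\in\mathbb R^\Omega$ and $\tau>0$ put

$$\Phi^\Omega_\tau(u)=\tau\lambda\sum_{q\in\Omega}(u_q-f_q)^2+\sum_q\psi(\tau\,\partial^+u_q),$$

where the last sum contains the terms that involve a pixel of $\Omega$. Let $u_\tau$ be the minimizer and $H_\tau$ the Hessian there. A dot denotes differentiation with respect to $\log\tau$.

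**Lemma 3.1.** *Suppose that the ring values have modulus at most $M$, where $M\ge1$.*

*(a) $\Phi^\Omega_\tau$ is self-concordant, and $2\tau\lambda I\preceq\nabla^2\Phi^\Omega_\tau\preceq(2\tau\lambda+4\tau^2)I$ everywhere.*

*(b) $\|u_\tau\|_\infty\le M$.*

*(c) $\|\dot u_\tau\|_{H_\tau}\le n$ and $\pm\dot H_\tau\preceq4nH_\tau$.*

*(d) If $\tau\le\lambda$, then $\|f|_\Omega-u_\tau\|_{H_\tau}\le4\tau nM$.*

*Proof.* Part (a) follows from (S3) and (3.1). Truncating $u$ to $[-M,M]$ increases no term, which gives (b).

For (c), let $w_q=\tau\partial^+(u_\tau)_q$, and let $E_q$ be the linear part of $u\mapsto\partial^+u_q$. Differentiating the optimality condition $2\lambda(u_\tau-f)+\sum_qE_q^\top\nabla\psi(w_q)=0$ gives

$$H_\tau\dot u_\tau=-\tau\sum_qE_q^\top\nabla^2\psi(w_q)w_q.$$

There are at most $n^2$ terms. By (3.1) and the Cauchy–Schwarz inequality,

$$\|\dot u_\tau\|_{H_\tau}^2\le\sum_q\|\tau E_q\dot u_\tau\|_{w_q}\le n\|\dot u_\tau\|_{H_\tau}.$$

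Hence $\dot w_q=w_q+\tau E_q\dot u_\tau$ has local norm at most $n+1$. Now differentiate

$$H_\tau=2\tau\lambda I+\tau^2\sum_qE_q^\top\nabla^2\psi(w_q)E_q.$$

Applying (S1) to $\psi$ gives $\pm\dot H_\tau\preceq(2+2(n+1))H_\tau\preceq4nH_\tau$.

For (d), compare $u_\tau$ with $f|_\Omega$ and use $0\le\psi(w)-\psi(0)\le\|w\|^2/4$. This gives $\tau\lambda\|f|_\Omega-u_\tau\|^2\le2\tau^2n^2M^2$. Since $H_\tau\preceq6\tau\lambda I$, the claim follows. ∎

**Lemma 3.2.** *If $\Omega$ is the whole image, then $\lambda\|u_\tau-u^*\|^2\le n^2/\tau$.*

*Proof.* The vectors $z_q=\nabla\psi(w_q)$ satisfy $\|z_q\|\le1$ and $\|w_q\|-z_q^\top w_q\le1$. The function

$$\ell(u)=\lambda\|u-f\|^2+\sum_qz_q^\top\partial^+u_q$$

lies below $J$ and is minimized at $u_\tau$. Therefore $J(u_\tau)\le\ell(u_\tau)+n^2/\tau\le J^*+n^2/\tau$. Strong convexity of $J$ completes the proof. ∎

## 4. Nested Dissection of the Iterate.

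### 4.1. Skeletons.

Fix an integer $L$ with $1\le L\le\lceil\log_2(1+\log_2n)\rceil$. Let $s$ be the least integer exceeding $n^{1+1/(2^L-1)}$, and define

$$r_0=n,\qquad r_{j+1}=\lfloor r_j^2/s\rfloor .$$

Since $r_{j+1}/s\le(r_j/s)^2$, we have $r_L\le s(n/s)^{2^L}<1$. Thus $r_L=0$.

A rectangle $\Omega$ at depth $j<L$ has sides at most $r_j$. Its *skeleton* $\Gamma$ is the union of every $(r_{j+1}+1)$-th row and column of $\Omega$, so

$$|\Gamma|\le\frac{2r_j^2}{r_{j+1}+1}\le2s.$$

The rest of $\Omega$ splits into rectangular *cells* with sides at most $r_{j+1}$, which we place at depth $j+1$. At depth $L-1$ the skeleton is all of $\Omega$.

No $2\times2$ square meets two cells. Hence, once values $y$ on $\Gamma$ are fixed, minimizing $\Phi_\tau^\Omega$ separates into one problem of the same form for each cell. Call the minimizer the *extension* of $y$, and call the minimum $g_\tau(y)$.

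By (S3), $g_\tau$ is self-concordant. Its gradient is the $\Gamma$ part of $\nabla\Phi^\Omega_\tau$ at the extension. Its Hessian is the corresponding Schur complement:

$$v^\top\nabla^2g_\tau(y)v=\min\{\hat v^\top\nabla^2\Phi^\Omega_\tau\,\hat v:\ \hat v|_\Gamma=v\}.\tag{4.1}$$

In particular, $g_\tau$ inherits the bounds of Lemma 3.1(a). Its minimizer is $y_\tau=u_\tau|_\Gamma$.

**Lemma 4.1.** *If $y$ is centered for $g_\tau$ and $\tau\le\tau'\le(1+\frac1{200n})\tau$, then $y$ has decrement at most $1/20$ for $g_{\tau'}$.*

*Proof.* Put $S_\tau=\nabla^2g_\tau(y_\tau)$. By (S1) and (S2), $\|y-y_\tau\|_{S_\tau}\le1/98$. Integrating Lemma 3.1(c) gives

$$H_{\tau'}\preceq e^{1/50}H_\tau,\qquad \|u_{\tau'}-u_\tau\|_{H_{\tau'}}\le e^{1/100}/200.$$

By (4.1), the same inequalities hold with $S$ and $y$ in place of $H$ and $u$. Therefore

$$\|y-y_{\tau'}\|_{S_{\tau'}}\le e^{1/100}\left(\tfrac1{98}+\tfrac1{200}\right)<\tfrac1{50}.$$

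Apply (2.1) at $x=y_{\tau'}$. ∎

### 4.2. The Algorithm.

**Theorem 4.2.** *Under the standing assumptions, let $1\le L\le\lceil\log_2(1+\log_2n)\rceil$ be an integer. An image $u$ with $\|u-u^*\|_\infty\le2^{-b}$ can be computed in time $(nb)^{O(L)}$ with storage*

$$O\!\left(L^2\,n^{1+1/(2^L-1)}\,b\right).$$

*The implied constants are absolute.*

The choices $L=2,3,4$ give storage exponents $4/3$, $8/7$ and $16/15$. The largest $L$ gives $O(nb(\log\log n)^2)$ bits.

*Proof.* Put $\tau_0=2^{-5b-24}$ and $\tau_1=2^{5b+2}$. Let $2^k$ be the least power of two that is at least $200n$. Let $\mathcal T$ consist of the numbers $2^e(1+i2^{-k})$ in $[\tau_0,\tau_1]$, with integers $e$ and $0\le i<2^k$. This set has $O(nb)$ elements of $O(b)$ bits each. For $\tau\in\mathcal T$, all Hessians above have eigenvalues in $[2^{-\beta},2^\beta]$ and dimension at most $2^\beta$, for some $\beta=O(b)$.

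Put $R=(\tau_0\lambda)^{-1/2}\ge1$ and $p_j=(j+1)Cb$, where $C$ is a large absolute constant. We construct a procedure VALUE with the following specification. It receives a rectangle $\Omega$ at depth $j$, ring values of modulus at most $1+jR$, a parameter $\tau\in\mathcal T$ and a pixel $q\in\Omega$. It returns $(u_\tau)_q$ within $2^{-p_j}$.

Let $p=p_j+C_1b$, where the constant $C_1$ is chosen before $C$. The procedure is as follows. If $\Gamma$ is empty, only step 4 is performed.

1. Set $y=f|_\Gamma$.
2. For each $t\in\mathcal T\cap(\tau_0,\tau]$ in increasing order, take one inexact Newton step for $g_t$, as in Lemma 2.1.
3. Take $p$ further such steps for $g_\tau$.
4. If $q\in\Gamma$, return $y_q$. Otherwise call VALUE on the cell containing $q$, with parameter $\tau$ and ring values taken from $y$ and the ring of $\Omega$.

We verify the specification by downward induction on $j$.

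*The path is followed.* Since $1+jR\le4nR$, Lemma 3.1(d) and (4.1) give

$$\|f|_\Gamma-y_{\tau_0}\|_{S_{\tau_0}}\le16n^2\sqrt{\tau_0/\lambda}\le1/200.$$

By (2.1), the initial point is centered. Lemmas 4.1 and 2.1 then show that every Newton step starts with decrement at most $1/20$ and ends at a centered point.

By (S2) and Lemma 3.1(a), every iterate is within Euclidean distance $R/2$ of the current minimizer. By Lemma 3.1(b), its entries have modulus at most $1+(j+\frac12)R$. They are therefore admissible ring values at depth $j+1$, even after a perturbation of size at most $1/2$.

*A Newton step is computed without storing its matrix.* An entry of $\nabla g_t(y)$ depends on the extension of $y$ at no more than nine pixels, with Lipschitz constant $2^{O(b)}$. The values at those pixels that lie in cells are obtained by calls to VALUE at depth $j+1$. Formula (3.1) then yields the entry within $2^{-p_{j+1}+O(b)}$.

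By (S1) and the global upper bound on the Hessian, $\nabla^2g_t$ is $2^{O(b)}$-Lipschitz. A difference quotient of two gradient entries, with step $h$, thus gives a Hessian entry with error

$$2^{O(b)}\left(h+2^{-p_{j+1}}/h\right).$$

Take $h=2^{-C_2b}$ with $C_2$ large, and then take $C$ large compared with $C_1$ and $C_2$. The gradient and Hessian entries then have the accuracy required by Lemma 2.1.

These computations are deterministic. They therefore define one fixed matrix $\tilde H$ and one fixed vector $\tilde\gamma$, with dyadic entries of $O(Lb)$ bits. Clear the common denominator and apply Lemma 2.2, recomputing an entry whenever it is requested. This produces the next iterate one coordinate at a time.

*The returned value is accurate.* After step 3 the decrement is at most $2^{1-p}$, so $\|y-y_\tau\|\le2^{-p+O(b)}$. The extension map has derivative $-H_{II}^{-1}H_{I\Gamma}$, where $H=\nabla^2\Phi_\tau^\Omega$ and $I=\Omega\setminus\Gamma$. It is therefore $2^{O(b)}$-Lipschitz. The error in step 4 is at most

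$$2^{-p+O(b)}+2^{-p_{j+1}}\le2^{-p_j}$$

when $C_1$ is large. This proves the specification.

*Cost.* An active call stores $O(n)$ ring values, two iterates of length at most $2s$, and the work space of Lemma 2.2. This is $O(sLb)$ bits. At most $L$ calls are active at once. Each call takes $(nb)^{O(1)}$ steps of its own and makes $(nb)^{O(1)}$ calls at the next depth. The stated bounds follow.

Finally, run VALUE on the whole image with $\tau=\tau_1$, for each pixel in turn. Lemma 3.2 gives $\|u_{\tau_1}-u^*\|\le2^{-b-1}$, and $2^{-p_0}\le2^{-b-1}$. ∎

## 5. Domain Decomposition with Less Than One Row.

The algorithm of Section 4 stores a whole separator, so it cannot use fewer than about $n$ numbers. We now avoid storing any global iterate. Subimages of side $r$ will act as gates with $O(rb)$ input bits, in a circuit whose depth is about $nb/\sqrt r$. Tree evaluation makes these two costs add.

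### 5.1. A Dual Central Path.

Let $r=\lceil n^{2/3}\rceil$ and cut the image into $O(n^2/r^2)$ rectangular tiles $Q$ with sides at most $r$. Put

$$J_Q(u)=\sum_{q\in Q}\left(\|\partial^+u_q\|+\lambda(u_q-f_q)^2\right).$$

A pixel is *shared* if it occurs in more than one $J_Q$. It occurs in at most three. Give each tile its own copies $y_Q$ of its $O(r)$ shared pixels. Together they form a vector $y\in[0,1]^D$ with $D=O(n^2/r)$. We may assume $D>0$, since otherwise $n$ is bounded and Theorem 4.2 suffices.

Let $F_Q(y_Q)$ be the minimum of $J_Q$ over its unshared pixels, restricted to $[0,1]$, and let $F=\sum_QF_Q$. Then $F$ is convex. For some $\Lambda=2^{O(b)}$ with $\Lambda\ge1$, it takes values in $[0,\Lambda]$ and is $\Lambda$-Lipschitz in the maximum norm.

Let the equations $Ay=0$ equate each further copy of a pixel with its first copy. Then $A\mathbf 1=0$ and $I\preceq AA^\top\preceq3I$. Truncation shows that $u^*\in[0,1]^{n\times n}$, so

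$$J^*=\min\{F(y):\ Ay=0,\ y\in[0,1]^D\}.$$

In this section we follow the minimizers of

$$\varphi_\tau(\theta)=\log\int_{[0,1]^D}\exp\left(\theta^\top Ay-\tau F(y)\right)dy.\tag{5.1}$$

Under the probability density proportional to the integrand,

$$\nabla\varphi_\tau=A\,\mathbb Ey,\qquad \nabla^2\varphi_\tau=A\operatorname{Cov}(y)A^\top,$$

and the vectors $y_Q$ are independent. We need two published inequalities.

* A real log-concave random variable $X$ with mean zero satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [5].
* If $Y$ has a log-concave density $\pi$ on $\mathbb R^m$, then $\operatorname{Var}(\log\pi(Y))\le m$. This is due to Nguyen and to Wang; see [11].

**Lemma 5.1.** *The function $\varphi_\tau$ is self-concordant. For $0<\tau\le2^{O(b)}$ the following hold.*

*(a) If $\theta$ has decrement at most $1/20$, then $\|\theta\|\le2^{O(b)}$ and $2^{-O(b)}I\preceq\nabla^2\varphi_\tau(\theta)\preceq3DI$.*

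*(b) For a suitable $\tau=2^{-O(b)}$, the point $\theta=0$ is centered.*

*(c) Suppose that $\theta$ is centered for $\varphi_\tau$, that $1\le\tau'/\tau\le1+\frac1{100\sqrt{D+1}}$, and that $\|\theta'-\tau'\theta/\tau\|\le\frac1{100\sqrt{3D}}$. Then $\theta'$ has decrement at most $1/20$ for $\varphi_{\tau'}$.*

*(d) If $\tau\ge1$ and $\theta$ is centered, then $|\varphi_\tau(\theta)+\tau J^*|\le1+D\log(\Lambda\tau)$.*

*Proof.* Consider

$$G(\theta,\tau)=\varphi_\tau(\theta)-\log\tau=\log\int_{[0,1]^D}\int_{F(y)}^\infty e^{\theta^\top Ay-\tau t}\,dt\,dy.$$

Its second and third directional derivatives are the central moments of a linear function of the log-concave vector $(y,t)$. By the first inequality above, $G$ is self-concordant on $\{\tau>0\}$, and hence so is $\varphi_\tau$. By the second, the point $x=(\theta,\tau)$ satisfies

$$\|x\|_x^2=\operatorname{Var}(\theta^\top Ay-\tau t)\le D+1.\tag{5.2}$$

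(a) The upper bound on the Hessian holds because $y$ lies in the unit cube. Put $\xi=A^\top\theta$. By (S2), $\varphi_\tau(\theta)\le\varphi_\tau(0)+1\le1$. Since $\xi^\top\mathbf 1=0$, we also have

$$\varphi_\tau(\theta)\ge-\tau\Lambda+\sum_a\log\int_{-1/2}^{1/2}e^{\xi_az}\,dz\ge-\tau\Lambda+\tfrac14\|\xi\|_\infty-\log4 .$$

Here every summand is nonnegative, and the largest is estimated on an end interval of length $1/4$. Thus $\|\theta\|\le\|\xi\|\le2^{O(b)}$.

The logarithm of the density of $y$ is $K$-Lipschitz in each coordinate, where $K=\max\{1,\|\xi\|_\infty+\tau\Lambda\}$. The conditional density of one coordinate, given the others, is therefore at most $eK$. Its variance is then at least $1/(12e^2K^2)$. Conditioning on all coordinates except one where $|v_a|$ is largest gives

$$\operatorname{Var}(v^\top y)\ge\frac{\|v\|^2}{12e^2K^2D}.\tag{5.3}$$

This proves the lower bound.

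(b) At $\theta=0$ the density lies between $e^{-\tau\Lambda}$ and $e^{\tau\Lambda}$. If $\tau\Lambda\le1$, then $\|\mathbb Ey-\frac12\mathbf 1\|_\infty=O(\tau\Lambda)$ and $K=1$. By (5.3), the decrement is $O(\tau\Lambda D)$.

(c) Let $x'=(\theta',\tau')$. By (5.2) and (a), $\|x'-x\|_x\le1/50$. For any direction $v$ whose $\tau$ component is zero, (S1) gives

$$|\nabla G(x')^\top v|\le\left(\tfrac1{100}+\tfrac1{49}\right)\|v\|_x\le\tfrac1{20}\|v\|_{x'} .$$

(d) At the minimizer of $\varphi_\tau$ we have $A\,\mathbb Ey=0$. The minimum equals $-\tau\mathbb EF(y)$ plus the differential entropy of $y$, which is nonpositive on the unit cube. Jensen's inequality and (S2) give $\varphi_\tau(\theta)\le-\tau J^*+1$.

Conversely, put $h=1/(2\Lambda\tau)$ and truncate an optimal $y$ to $[h,1-h]$. This preserves $Ay=0$. On the cube of half-width $h$ about the truncated point, $F\le J^*+1/\tau$, and $\theta^\top Ay$ has average zero. Restricting (5.1) to this cube gives

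$$\varphi_\tau(\theta)\ge-\tau J^*-1-D\log(\Lambda\tau).\qquad∎$$

### 5.2. Tiles as Gates.

The integral in (5.1) is a product of integrals $Z_Q$ over the tiles. Each depends on $\theta$ only through the $O(r)$ numbers $\xi_Q=(A^\top\theta)_Q$.

**Lemma 5.2.** *Suppose that $\tau$ and the entries of $\xi_Q$ are fixed-point numbers with $O(b)$ bits. For any fixed $c$, the number $\log Z_Q$ and any entry of $\mathbb Ey_Q$ or $\operatorname{Cov}(y_Q)$ can be computed within $2^{-cb}$ using $O(rb)$ bits.*

*Proof.* To approximate $F_Q(y_Q)$, restrict the unshared pixels to multiples of $2^{-Cb}$ and round each term of $J_Q$ to the same precision. The error is $2^{-Cb+O(b)}$. Enumerate the values of the free pixels in the middle row and column of the tile. For each assignment, recursively minimize over the four remaining rectangles, one at a time. No term involves two of these rectangles, so this finds the discrete minimum. The storage is $O(rb+rb/2+\cdots)=O(rb)$.

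Next replace the integrals over $y_Q$ by Riemann sums of mesh $2^{-Cb}$. The exponent is $2^{O(b)}$-Lipschitz, so the integrand changes by a factor $1\pm2^{-Cb+O(b)}$. This is also the order of the error in the moments and in $\log Z_Q$.

One sweep over the $2^{O(rb)}$ mesh points finds the largest exponent. A second sweep subtracts it from every exponent and accumulates the sums. The normalizing sum is then at least one, so $O(rb)$-bit fixed-point arithmetic suffices. Choose $C$ large in terms of $c$. ∎

We use the theorem of Cook and Mertz [7] in the form stated in [20]. Consider a binary tree of height $d$ whose leaves carry $W$-bit strings and whose inner nodes carry functions $\{0,1\}^{2W}\to\{0,1\}^W$, all given on a read-only input. *The value at the root can be computed with $O(W+d\log W)$ bits.*

We also use that integer determinants, sums, products and quotients have logspace-uniform Boolean circuits of polynomial size, fan-in two and depth $O(\log^2m)$ on inputs of $m$ bits [1, 8].

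**Theorem 5.3.** *Under the standing assumptions, an image $u$ with $\|u-u^*\|_\infty\le2^{-b}$ can be computed with storage $O(n^{2/3}b\log^3(nb))$, in time at most exponential in this quantity.*

*Proof.* We first compute $J^*$ within $2^{-b}$. Start at the point of Lemma 5.1(b). Increase $\tau$ through the numbers $2^e(1+i2^{-k})$, where now $2^k$ is the least power of two that is at least $100\sqrt{D+1}$. At each step, scale and round $\theta$ as in Lemma 5.1(c), and take one inexact Newton step.

By Lemmas 2.1 and 5.1(a), numbers of $O(b)$ bits suffice and the iterates remain centered. After $O(b\sqrt D)$ steps, $\tau=2^{O(b)}$ is large enough that Lemma 5.1(d) gives $|J^*+\varphi_\tau(\theta)/\tau|\le2^{-b-1}$.

View this computation as a circuit. Each quantity in Lemma 5.2 is one gate. Its input is assembled from individual bits by a binary tree of concatenation gates. The rest of a step consists of integer arithmetic and Cramer's rule, and has depth $O(\log^2(nb))$. Thus the circuit has fan-in two, wires carrying $W$ bits, and depth $d$, where

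$$W=O(rb),\qquad d=O\left(b\sqrt D\,\log^2(nb)\right).$$

For each output bit, unfold the circuit into a binary tree of height $d$, adding dummy arguments where necessary. A node is named by its path from the root. By uniformity, the corresponding gate can be found by following this path in the circuit. By Lemma 5.2, any entry of its table can then be computed with $O(W)$ further bits.

Run the Cook–Mertz algorithm, and generate each bit of its input in this way when it is read. These queries involve no further tree evaluation, so their storage is simply added. Since $r$ and $\sqrt D$ are both $O(n^{2/3})$, the total is

$$O(W+d\log W)=O\left(n^{2/3}b\log^3(nb)\right).$$

It remains to recover the pixels. As a function of $f$, the value $J^*$ is a Moreau envelope. Its gradient $2\lambda(f-u^*)$ is $2\lambda$-Lipschitz, so

$$\left|\,u_q^*-f_q+\frac{J^*(f+he_q)-J^*(f)}{2\lambda h}\,\right|\le\frac{|h|}{2}.$$

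Take $h=\pm2^{-b}$ with $f_q+h\in[0,1]$. Compute the two values with $3b+2$ in place of $b$, and round the result within $2^{-b-2}$. The total error is at most $2^{-b}$. Repeat for every pixel, reusing the storage. ∎

## 6. Other Restoration Models.

**Corollary 6.1.** *The time and storage bounds of Theorems 4.2 and 5.3 also suffice for the following tasks, in which $\sigma$ and $\mu$ are multiples of $2^{-b}$.*

*(a) For $2^{-b}\le\sigma\le n$, find a feasible point of (1.1) whose objective is within $2^{-b}$ of optimal.*

*(b) For $0\le\mu\le2^b$, find an image that minimizes $TV(u)+\mu\|u-f\|_1$ within $2^{-b}$.*

*Proof.* (a) Let $u^\lambda$ solve (1.2), put $R(\lambda)=\|u^\lambda-f\|\le n$, and let $T^*$ be the optimum of (1.1). Comparison with a solution of (1.1) gives

$$TV(u^\lambda)\le T^*+\lambda\left(\sigma^2-R(\lambda)^2\right).\tag{6.1}$$

Monotonicity of $\partial TV$ gives $\|u^\lambda-u^{\lambda'}\|\le n|\lambda-\lambda'|/\lambda'$.

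Put $\lambda_-=2^{-3b-1}$, $\lambda_+=2^{4b+1}$ and $\eta=2^{-Cb}$. Since $TV(f)\le2n^2$, we have $R(\lambda_+)\le\sigma$. We can estimate $R(\lambda)$ within $\eta$ by running either algorithm with $O(b)$ bits and summing over the pixels.

If the estimate at $\lambda_-$ is at most $\sigma+\eta$, take $\lambda=\lambda_-$. Otherwise bisect $[\lambda_-,\lambda_+]$, keeping the estimate above $\sigma+\eta$ at the left end and at most $\sigma+\eta$ at the right end. After $O(b)$ steps the left end satisfies $\sigma<R(\lambda)\le\sigma+3\eta$. In both cases (6.1) gives $TV(u^\lambda)\le T^*+2^{-b-1}$.

Generate $\tilde u$ with $\|\tilde u-u^\lambda\|\le\eta$, and output $f+(1-2^{b+2}\eta)(\tilde u-f)$. This image is feasible and lies within $2^{O(b)}\eta$ of $u^\lambda$. Since $TV$ is $\sqrt8\,n$-Lipschitz, a large $C$ finishes the proof.

(b) Add $\lambda\|u-f\|^2$ with $\lambda=2^{-3b-1}$. Both problems have minimizers in the unit cube, where the added term is at most $2^{-b-1}$. It therefore suffices to find the new minimizer to $O(b)$ bits.

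In Section 3, include the scalar terms $\psi(\tau\mu(u_q-f_q))$. The number of $\psi$ terms is at most $2n^2$, and the upper Hessian bound grows by $\tau^2\mu^2/2$. The proofs of Lemmas 3.1 and 3.2 hold with $2n$ in place of $n$, provided that part (d) assumes $\tau(1+\mu^2)\le\lambda$. Section 4 then applies after the constants defining $\mathcal T$ are adjusted.

In Section 5, include the new terms in $J_Q$. When recovering a pixel, perturb $f$ only in the quadratic term. ∎

The same proofs apply to (1.2) on an $n\times n\times n$ image, after changing the constants and the dimension counts.

* In Sections 3 and 4, the path has speed $O(n^{3/2})$ and skeletons are unions of planes. With $r_{j+1}=\lfloor r_j^3/s\rfloor$, a skeleton has at most $3s$ voxels, and $r_{j+1}/\sqrt s\le(r_j/\sqrt s)^3$. For fixed $\delta>0$, this gives polynomial time with $O(n^{2+\delta}b)$ bits.
* In Section 5, we have $W=O(r^2b)$ and $D=O(n^3/r)$. The choice $r=\lceil n^{3/5}\rceil$ gives $O(n^{6/5}b\log^3(nb))$ bits when the time is unrestricted.

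## Appendix.

*Proof of Lemma 2.1.* Write $H=\nabla^2g(x)$ and $E=H^{-1/2}(\tilde H-H)H^{-1/2}$. For large $C_0$ we have $\|E\|\le2^{(2-C_0)\beta}\le10^{-3}$. Hence $\tilde H$ is nonsingular, whether or not it is symmetric, and

$$H^{1/2}\tilde H^{-1}\tilde\gamma=(I+E)^{-1}H^{-1/2}\tilde\gamma .$$

Let $x_+$ be the exact Newton iterate. Increasing $C_0$ if necessary, we obtain

$$e:=\|x'-x_+\|_x\le\nu(x)/500+2^{-p-1}<10^{-3}.$$

By (S2), $\nu(x_+)\le0.056\,\nu(x)$. By (S1), $\|x'-x_+\|_{x_+}\le e/0.95$. Applying (2.1) at $x_+$ gives

$$\nu(x')\le0.06\,\nu(x)+1.1\,e\le\nu(x)/8+2^{-p}.\qquad∎$$

*Proof of Lemma 2.2.* By Cramer's rule, it suffices to compute two determinants and divide. Each has modulus at most $m!\,2^{mP}\le2^{2mP}$, so long division takes $O(mP)$ bits. We describe the computation of $\det B$.

Fix a prime $\pi>m$. Compute the traces $t_k=\operatorname{tr}B^k$ modulo $\pi$, for $1\le k\le m$, by multiplying each coordinate vector repeatedly by $B$. This stores two vectors and $m$ running sums, and requests entries of $B$ one at a time. Newton's identities,

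$$e_0=1,\qquad ke_k=\sum_{i=1}^k(-1)^{i-1}e_{k-i}\,t_i,$$

then give $\det B=e_m$ modulo $\pi$. The divisions are valid because $\pi>m$.

Process consecutive primes above $m$ until their product exceeds $2^{2mP+1}$. At most $2mP+2$ primes are needed. By Chebyshev's estimates they are at most $(mP)^{O(1)}$, so they have $O(P)$ bits and can be found by trial division. After each prime, merge the new residue into the previous one by the Chinese remainder theorem, keeping only the combined residue and modulus. The final residue of least absolute value is $\det B$. The computation uses $O(mP)$ bits and polynomially many steps and calls. ∎
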